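\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}} \def\R{\mathbb{R}}
\def\cE{\mathcal{E}} \def\cF{\mathcal{F}} \def\cO{\mathcal{O}} \def\cR{\mathcal{R}}
\def\bw{\mathbf{w}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}}
\def\be{\mathbf{e}} \def\bh{\mathbf{h}} \def\one{\mathbf{1}}
\def\bW{\mathbf{W}} \def\bG{\mathbf{G}} \def\bH{\mathbf{H}} \def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}} \def\bZ{\mathbf{Z}} \def\bY{\mathbf{Y}} \def\bI{\mathbf{I}} \def\bJ{\mathbf{J}}
\def\bXi{\boldsymbol{\Xi}} \def\bxi{\boldsymbol{\xi}}

\title{The Exact Convergence Rate of Distributed Learning\\ with Dynamic Backup Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
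\maketitle

\begin{abstract}
In consensus-based SGD with dynamic backup workers, each of $N$ workers averages, with Metropolis weights, only over the neighbors that respond in time. The links used in each block of $B$ iterations need only have a connected union. We determine the worst-case last-iterate error of this method on smooth convex problems, up to universal constants. After $K$ iterations with the best non-increasing learning rates, it is the smaller of $LR^2$ and
\[
\frac{\sigma R}{\sqrt{NK}}+\frac{N^2B\,LR^2}{K}+\Big(\frac{N^2B\sqrt L\,R^2\bar\zeta}{K}\Big)^{2/3}.
\]
Here $L$ is the smoothness, $R$ the initial distance and $\sigma^2$ the gradient variance. If stragglers are independent of the samples, $\bar\zeta^2$ is the heterogeneity at the optimum. If they may depend on the samples, it increases by $\sigma^2/(N^2B)$, and this increase is unavoidable. The upper bound holds at every worker. Its main ingredient is that Metropolis averaging mixes in $\cO(N^2B)$ iterations whatever the degrees, which improves the standard $\cO(N^3B)$ bound.
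\end{abstract}

\section{Introduction}

Large models are trained on many machines, and a method that synchronizes all of them in every iteration advances at the pace of the slowest. Consensus-based methods \cite{nedic09,lian} replace global aggregation by averaging between neighbors. This removes the central bottleneck, although a slow neighbor, or \emph{straggler}, can still hold up an iteration.

\noindent\textbf{Dynamic Backup Workers.}
Xiong, Yan, Singh and Li \cite{xiong} proposed \texttt{cb-DyBW}, in which a worker averages with its fastest neighbors and treats the others as backups. They assume Metropolis weights and connectivity over blocks of $B$ iterations. Their main theorem is a last-iterate bound, from which they derive the rate $\cO(1/\sqrt{NK}+1/K)$. That bound does not show the effect of the network, and it needs correction (Remark~\ref{rem:source}). The consensus estimate behind it is exponential in $NB$. In addition, the time needed to process a mini-batch can depend on its contents, so the graph can be correlated with the gradient noise. The standard theory of changing topologies \cite{koloskova} excludes this. What is the true rate of the method, and does such correlation change it?

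\noindent\textbf{Main Contribution.}
We answer both questions in three steps.

First, we prove that Metropolis averaging mixes in $\cO(N^2B)$ iterations on every such graph sequence. We also show that a unit perturbation at one worker causes a total squared disagreement of $\cO(NB)$ over all time (Theorem~\ref{thm:mix}). Both orders are optimal.

Second, we prove the rate in the abstract for the last iterate of each worker, with no logarithmic factor. The graph may depend on all samples drawn so far, including the current ones (Theorem~\ref{thm:upper}).

Third, we prove a matching lower bound for every non-increasing sequence of learning rates in $[0,1/L]$ and all $N\ge8$ (Theorem~\ref{thm:lower}). It shows that sample-dependent stragglers act as additional data heterogeneity. Table~\ref{tab} gives the resulting number of iterations needed for linear speedup.

\begin{table}[h]
\centering
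\begin{tabular}{lllcc}
\toprule
 & Stragglers & Output & $\zeta=0$ & $\zeta=1$\\
\midrule
\cite{koloskova} with \cite{noot} & independent of samples & time and network average & $\cO(N^9B^2)$ & $\cO(N^{15}B^4)$\\
This paper & independent of samples & last iterate of any worker & $\Theta(N^5B^2)$ & $\Theta(N^{11}B^4)$\\
This paper & sample-dependent & last iterate of any worker & $\Theta(N^7B^2)$ & $\Theta(N^{11}B^4)$\\
\bottomrule
\end{tabular}
\caption{Iterations after which the worst-case error is $\cO(1/\sqrt{NK})$, for $L=R=\sigma=1$ and heterogeneity $\zeta$.}
\label{tab}
\end{table}

\noindent\textbf{Related Work.}
Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot} bound the averaging time by $\cO(N^2B/\beta)$, where $\beta$ is the smallest positive weight. For Metropolis weights with unrestricted degrees this is $\cO(N^3B)$. They reach $\cO(N^2B)$ with a different, value-dependent protocol. For Metropolis weights or their lazy version, quadratic bounds are known on a fixed graph \cite{olshevsky} and when the graph is connected at \emph{every} iteration \cite{charron}. We know of no such bound that allows general $B$. Our proof takes from \cite{noot} the idea of examining the first time a cut is crossed. The new step controls the degrees at that time.

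The reference rate for decentralized SGD on changing graphs is due to Koloskova et al.\ \cite{koloskova}. For a mixing time $\tau'$, averaged iterates and sample-independent graphs, it has the form
\[
\frac{\sigma R}{\sqrt{NK}}+\frac{\tau'LR^2}{K}+\Big(\frac{LR^4(\tau'\sigma^2+\tau'^2\zeta^2)}{K^2}\Big)^{1/3}.
\]
On a fixed graph, Takezawa, Koloskova and Stich \cite{takezawa} reduce the term $\tau'\sigma^2$ by treating the noise separately from the drift. We use the same separation, and Theorem~\ref{thm:lower} shows that the gain is lost when the graph depends on the samples. Lower bounds for Local SGD appear in \cite{woodworth,glasgow,patel}. Our use of quadratics with different null spaces follows Patel et al.\ \cite{patel}. To reach the last iterate we adapt the suffix-averaging argument of \cite{shamir,orabona} and use the linearly decaying learning rate of \cite{zamani,defazio,liu}. Wu et al.\ \cite{wu} obtain last-iterate rates for the non-smooth decentralized subgradient method.

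Other recent work changes the algorithm, through gradient tracking on time-varying networks \cite{alghunaim} or through acceleration \cite{kluger}. Our lower bound does not apply to those methods. Theorem~\ref{thm:mix} is useful beyond \texttt{cb-DyBW}: for example, it verifies the window-mixing hypothesis of \cite{alghunaim} with a window of length $\cO(N^2B)$.

\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $\be_j$ for the $j$-th unit vector, and $\bJ=\one\one^\intercal/N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout,
\[
\tau\triangleq N^2B .
\]

\section{Background and Problem Formulation}

\subsection{Consensus-based Distributed Optimization}

Worker $j\in[N]$ holds a loss $F_j:\R^d\to\R$. The goal is to minimize $F=\frac1N\sum_jF_j$, which we assume has a minimizer $\bw^*$ with value $F^*$. All workers start from the same deterministic point $\bw_0$. Let $R$ and $\zeta$ satisfy
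\[
\|\bw_0-\bw^*\|\le R,\qquad \frac1N\sum_{j=1}^N\|\nabla F_j(\bw^*)\|^2\le\zeta^2 .
\]
A finite $\zeta$ always exists, and one may take $\zeta=0$ when the local losses are identical.

\subsection{Dynamic Backup Workers Setting}

Let $\cE_k$ be the set of undirected links over which parameters are exchanged at iteration $k\ge1$. We call $(\cE_k)$ the \emph{schedule}. Let $p_j(k)$ be the degree of $j$ in $\cE_k$. The other neighbors of $j$ in the physical network are its backup workers. With $\bW(k)=[\bw_1(k),\dots,\bw_N(k)]$, the recursion of \texttt{cb-DyBW} is
\begin{equation}\label{eq:alg}
\bW(k)=\big(\bW(k-1)-\eta_k\bG(k)\big)\bP(k).
\end{equation}
Here $\bP(k)$ is the consensus matrix, and column $j$ of $\bG(k)$ is a stochastic gradient of $F_j$ at $\bw_j(k-1)$. As in the recursion of \cite{xiong}, a straggler loses its links for the iteration but still applies its own gradient. We write $\bG(k)=\bH(k)+\bXi(k)$, where $\bH(k)$ holds the exact gradients and $\bXi(k)$ the noise. The network average is $\by(k)=\bW(k)\one/N$.

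\section{Convergence Analysis}

This section states the upper bounds. Complete proofs are in Appendix~\ref{app}.

\subsection{Assumptions}

We use the four assumptions of \cite{xiong}, with the sampling model made explicit.

\begin{assumption}[Metropolis weights]\label{as:w}
$P_{i,j}(k)=1/(1+\max\{p_i(k),p_j(k)\})$ for $\{i,j\}\in\cE_k$. All other off-diagonal entries are zero, and each row sums to one.
\end{assumption}

\begin{assumption}[Block connectivity]\label{as:c}
For every $m\ge0$, the union $\cE_{mB+1}\cup\dots\cup\cE_{(m+1)B}$ is a connected graph on $[N]$.
\end{assumption}

\begin{assumption}[Smoothness and convexity]\label{as:s}
Each $F_j$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:v}
There is a filtration $(\cF_k)_{k\ge0}$ such that $\bXi(k)$ and $\cE_k$ are $\cF_k$-measurable. Given $\cF_{k-1}$, the columns of $\bXi(k)$ are independent and centered, with second moments at most $\sigma^2$.
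\end{assumption}

Assumption~\ref{as:v} lets $\cE_k$ depend on the mini-batches of iterations $1,\dots,k$. We call this general case \emph{adaptive}. The schedule is \emph{oblivious} if all the $\cE_k$ are $\cF_0$-measurable, which covers random computing times that are independent of the samples. Define
\begin{equation}\label{eq:zeta}
\bar\zeta^2\triangleq\begin{cases}\zeta^2&\text{for oblivious schedules},\\ \zeta^2+\sigma^2/\tau&\text{for adaptive schedules}.\end{cases}
\end{equation}

\subsection{Main Convergence Results}

\subsubsection{Convergence of the Consensus Matrices}

Let $\bQ_{s:k}=\bP(s)\cdots\bP(k)-\bJ$, with $\bQ_{k+1:k}=\bI-\bJ$.

\begin{thm}\label{thm:mix}
Under Assumptions~\ref{as:w} and \ref{as:c}, the following hold for every realization of the schedule.
\begin{enumerate}
\item[(a)] $\|\bQ_{s:k}\|\le2\exp\big(-(k-s+1)/(256N^2B)\big)$ for all $1\le s\le k+1$.
\item[(b)] For every $j$, we have $\sum_{k\ge s}\|\be_j^\intercal\bQ_{s:k}\|^2\le CNB$ for each $s$, and $\sum_{s\le k}\|\bQ_{s:k}\be_j\|^2\le CNB$ for each $k$.
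\end{enumerate}
\end{thm}

\noindent\textit{Proof Sketch.}
Place the workers' values on the real line at the start of a block, and consider a level $z$ around which they are sparse at all scales. Until a link crosses $z$, convexity keeps them sparse around $z$. The crossing link may have a tiny weight, but only if an endpoint has many neighbors, and sparsity then forces a longer link. An extremal link therefore dissipates energy in proportion to its distance from $z$. Integrating over $z$ gives (a). Part (b) combines a local form of this argument with a second potential. See Appendix~\ref{app:mix}. $\square$

\begin{remark}
Both orders are optimal. For $N\ge8$, activate a ring once per block. Its matrix has an eigenvalue in $[1-14/N^2,1)$, with a unit eigenvector whose entries all have modulus $N^{-1/2}$. Mixing thus takes $\Omega(N^2B)$ iterations, and the first sum in (b) is $\Omega(NB)$.
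\end{remark}

\subsubsection{Convergence of the Last Iterate}

\begin{thm}\label{thm:upper}
There is a universal $c_0>0$ with the following property. Under Assumptions~\ref{as:w}--\ref{as:v}, let $\eta_k=\eta(K-k+1)/K$ with $0<\eta\le c_0/(L\tau)$. Then for every worker $j$,
\begin{equation}\label{eq:upper}
\E[F(\bw_j(K))]-F^*\le C\Big(\frac{R^2}{\eta K}+\frac{\eta\sigma^2}{N}+L\eta^2\tau^2\bar\zeta^2\Big).
\end{equation}
The same bound holds for $\by(K)$.
\end{thm}

\noindent\textit{Proof Sketch.}
The average $\by(k)$ performs SGD with an error governed by the disagreement. For oblivious schedules, Theorem~\ref{thm:mix}(b) shows that the disagreement caused by noise costs no more than $\eta\sigma^2/N$. For adaptive schedules the noise is correlated with the matrices that multiply it. We then group it in time, use only non-expansiveness within a group, and use Theorem~\ref{thm:mix} after the group ends. Suffix averaging, strengthened by the descent inequality, gives the last iterate. See Appendix~\ref{app:upper}. $\square$

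\begin{cor}\label{cor:rate}
For a suitable $\eta\in[0,c_0/(L\tau)]$, every worker satisfies $\E[F(\bw_j(K))]-F^*\le C\cR$, where
\begin{equation}\label{eq:rate}
\cR\triangleq\min\Big\{LR^2,\ \frac{\sigma R}{\sqrt{NK}}+\frac{\tau LR^2}{K}+\Big(\frac{\tau\sqrt L R^2\bar\zeta}{K}\Big)^{2/3}\Big\}.
\end{equation}
\end{cor}

For oblivious schedules and $\zeta=0$, the rate is $\cO(\sigma R/\sqrt{NK}+N^2BLR^2/K)$, with no $K^{-2/3}$ term. The proof also covers the constant learning rate used in \cite{xiong}.

\begin{cor}\label{cor:const}
Let $\eta_k\equiv\eta>0$ and $\Lambda=1+\log(1+\eta LK)$. Under Assumptions~\ref{as:w}--\ref{as:v}, if $\eta L\tau\sqrt\Lambda\le c_0$, then
\[
\E[F(\by(K))]-F^*\le\frac{2R^2}{\eta K}+C\Lambda\Big(\frac{\eta\sigma^2}{N}+L\eta^2\tau^2\bar\zeta^2\Big).
\]
\end{cor}

\begin{remark}\label{rem:source}
Theorem~2 of \cite{xiong} states the bound $R^2/(2\eta K)+L\eta^2\sigma^2/(2N)$ for a constant learning rate. A noise term quadratic in $\eta$ is not possible. Take $F_j(w)=Lw^2/2$, additive noise of variance $\sigma^2$, and $0<\eta<1/L$. As $K\to\infty$, the error of $\by(K)$ tends to $\eta\sigma^2/(2N(2-\eta L))$, which exceeds $L\eta^2\sigma^2/(2N)$.
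\end{remark}

\section{Worst-Case Backup Worker Selection}\label{sec:lower}

We now show that every term of \eqref{eq:rate} is needed. The oblivious lower bound uses a ring that is active only when $B$ divides $k$. The adaptive one adds a few links, chosen by a local rule.

\noindent\textbf{A One-Bit Selection Rule.}
Index the workers modulo $N$. At the end of each block, worker $j$ has a sign $s_j\in\{\pm1\}$, determined by its own gradient noise in that block. The active links are
\begin{equation}\label{eq:rule}
\text{all ring links }\{j,j+1\},\quad\text{and each chord }\{j,j+2\}\text{ with }s_j=+1,\ s_{j+2}=-1 .
\end{equation}
A chord is used only when the noise at its ends has a prescribed direction. The rule therefore turns centered noise into a persistent drift between workers, although each exchange preserves the network average.

\begin{thm}\label{thm:lower}
Let $N\ge8$, $B,K\ge1$, $L,R>0$, $\sigma,\zeta\ge0$, and $1/L\ge\eta_1\ge\dots\ge\eta_K\ge0$. For each class of schedules in \eqref{eq:zeta}, there is a quadratic instance with $d\le3$ and a schedule in that class such that Assumptions~\ref{as:w}--\ref{as:v} hold with these parameters and
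\[
\max_j\E[F(\bw_j(K))]-F^*\ \ge\ \E[F(\by(K))]-F^*\ \ge\ c\,\cR .
\]
\end{thm}

\noindent\textit{Proof Sketch.}
We rotate a single quadratic around the ring, so that the expected iterates obey a two-dimensional linear recursion with non-negative coefficients. One variable is the slowest mode of disagreement. Heterogeneity drives it, and so does rule \eqref{eq:rule}. The other variable is a nearly flat direction of $F$, which stores the resulting bias even after the learning rate has decayed. See Appendix~\ref{app:lower}. $\square$

\begin{remark}
Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} show that the worst-case error is $\Theta(\cR)$. Comparing the last two terms of \eqref{eq:rate} with the first gives Table~\ref{tab}. In the instances with $\zeta=0$, the local losses share a minimizer but need not be identical. We do not claim optimality for the smaller class of identical losses.
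\end{remark}

\section{Conclusions}

We determined the worst-case last-iterate rate of consensus-based SGD with dynamic backup workers, over non-increasing learning rates of size at most $1/L$. The cost of the network is governed by $N^2B$, so changing degrees cost no more than a ring that is active once per block. Stragglers that depend on the samples preserve the linear speedup. When the local losses share a minimizer, they delay its onset by a factor of order $N^2$ in the worst case.

\begin{thebibliography}{99}
\bibitem{nedic09} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{xiong} G. Xiong, G. Yan, R. Singh and J. Li. Straggler-resilient distributed machine learning with dynamic backup workers. arXiv:2102.06280, 2021.
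\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{noot} A. Nedi\'c, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Trans. Autom. Control}, 2009.
\bibitem{olshevsky} A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.
\bibitem{charron} B. Charron-Bost. Geometric bounds for convergence rates of averaging algorithms. arXiv:2007.04837, 2020.
\bibitem{takezawa} Y. Takezawa, A. Koloskova and S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. \emph{ICML}, 2026. arXiv:2606.09154.
\bibitem{woodworth} B. Woodworth, K. K. Patel and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
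\bibitem{glasgow} M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{patel} K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. \emph{COLT}, 2024.
\bibitem{shamir} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{orabona} F. Orabona. Last iterate of SGD converges (even in unbounded domains). Blog post, 2020.
\bibitem{zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv preprint, 2023.
\bibitem{defazio} A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv preprint, 2023.
\bibitem{liu} Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
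\bibitem{wu} H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.
\bibitem{alghunaim} S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis. arXiv:2608.16271, 2026.
\bibitem{kluger} N. Kluger, A. Attia and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}\label{app}

We prove the three theorems in order, and then the corollaries. Theorem~\ref{thm:mix} rests on two lemmas about averaging, which are stated and proved in Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

(a) Let $\bx\perp\one$, and let $\bx'$ be its image under the matrices of one block, applied in any order. Lemma~\ref{lem:cross} with $I=[\min_ix_i,\max_ix_i]$ and $n\le N$ gives
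\begin{equation}\label{eq:block}
\|\bx\|^2\le\tfrac N4|I|^2\le128N^2\big(\|\bx\|^2-\|\bx'\|^2\big).
\end{equation}
A block thus contracts $\one^\perp$ by the factor $e^{-1/(256N^2)}$ or better. Each $\bP(k)$ is symmetric and stochastic, hence non-expansive. Any $u$ consecutive iterations contain at least $u/B-2$ full blocks, and (a) follows.

(b) By symmetry of the matrices, each sum follows the vector $\be_j$ as consecutive matrices are applied to it, forward or backward in time. After fewer than $B$ steps, the matrices come in full blocks. The distance to $\one/N$ never increases. Lemma~\ref{lem:green} therefore bounds each sum by $B+CNB$. \qed

\medskip
We record a consequence. Put $\rho_u=e^{-u/(256\tau)}$. In either sum of (b), let $q_u$ be the term with $u$ matrices, and let $q_0=1-1/N$. The sequence $q_u$ is non-increasing, so $q_m\le CNB/(m+1)$. By (a), $q_u\le4\rho_{u-m}^2q_m$ for $m\le u$. Taking $m=\lceil u/2\rceil$ gives
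\begin{equation}\label{eq:q}
\sum_uq_u\le CNB,\qquad q_u\le\frac{CNB}{u+1}\,\rho_u,\qquad\sum_uu\,q_u\le CNB\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Steps 1--3 hold for any positive non-increasing learning rates with $\eta\triangleq\eta_1\le c_0/(L\tau)$, where $c_0\le1$ is small. Define
\begin{gather*}
\Delta_k=\E[F(\by(k))]-F^*,\qquad X_k=\tfrac1N\E\|\bW(k)(\bI-\bJ)\|_F^2,\qquad h_k=\tfrac1N\E\|\bH(k)\|_F^2,\\
r_k=\frac{\eta_k^2\sigma^2}{N}+L\eta_kX_{k-1},\qquad T_k=\frac1L+\sum_{s=k}^K\eta_s,\qquad \theta=(\eta L\tau)^2,\qquad E_0=\frac{\eta\sigma^2}{N}+L\eta^2\tau^2\bar\zeta^2 .
\end{gather*}
All these quantities are finite, by induction on $k$. Let $\nu=NB$ for oblivious schedules and $\nu=\tau$ for adaptive ones. Since $\eta L\tau\le1$, in both cases
\begin{equation}\label{eq:nu}
L\eta^2(\tau^2\zeta^2+\nu\sigma^2)\le E_0 .
\end{equation}
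Smoothness and convexity give $\frac1N\sum_j\|\nabla F_j(\by)-\nabla F_j(\bw^*)\|^2\le2L(F(\by)-F^*)$, and hence
\begin{equation}\label{eq:h}
h_k\le3L^2X_{k-1}+6L\Delta_{k-1}+3\zeta^2 .
\end{equation}

\noindent\textit{Step 1: one iteration.}
Write $\by=\by(k-1)$, $\by^+=\by(k)$ and $\bw_j=\bw_j(k-1)$. Let $\bar\bh$ and $\bar\bxi$ be the column means of $\bH(k)$ and $\bXi(k)$. Whatever $\bP(k)$ is, $\by^+=\by-\eta_k(\bar\bh+\bar\bxi)$. Let $\bz$ be square integrable and $\cF_{k-1}$-measurable. Bound $F_j(\by^+)$ above by smoothness and $F_j(\bz)$ below by convexity, both at $\bw_j$. Averaging over $j$ gives
\[
F(\by^+)-F(\bz)\le\langle\bar\bh,\by^+-\bz\rangle+\frac L2\|\by^+-\by\|^2+\frac L{2N}\sum_j\|\bw_j-\by\|^2 .
\]
We have $2\eta_k\langle\bar\bh+\bar\bxi,\by^+-\bz\rangle=\|\by-\bz\|^2-\|\by^+-\bz\|^2-\|\by^+-\by\|^2$. Also $-\E\langle\bar\bxi,\by^+-\bz\rangle=\eta_k\E\|\bar\bxi\|^2\le\eta_k\sigma^2/N$. As $\eta_kL\le1$,
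\begin{equation}\label{eq:one}
\eta_k\E[F(\by^+)-F(\bz)]\le\tfrac12\E\|\by-\bz\|^2-\tfrac12\E\|\by^+-\bz\|^2+r_k .
\end{equation}
Smoothness of $F$ gives a second inequality:
\begin{align}
\Delta_k-\Delta_{k-1}&\le\E\Big[-\eta_k\langle\nabla F(\by),\bar\bh\rangle+\frac{\eta_k}2\|\bar\bh\|^2\Big]+\frac{L\eta_k^2\sigma^2}{2N}\nonumber\\
&\le\frac{\eta_k}2\E\|\bar\bh-\nabla F(\by)\|^2+\frac{L\eta_k^2\sigma^2}{2N}\le Lr_k .\label{eq:descent}
\end{align}
Summing \eqref{eq:one} with $\bz=\bw^*$ yields
\begin{equation}\label{eq:avg}
\sum_{k=1}^K\eta_k\Delta_k\le\frac{R^2}2+\sum_{k=1}^Kr_k .
\end{equation}

\noindent\textit{Step 2: the last iterate.}
We claim that
\begin{equation}\label{eq:last}
\Delta_K\le\frac{R^2}{T_1}+4\sum_{k=1}^K\frac{r_k}{T_k}.
\end{equation}
If $T_1\le2/L$, this follows from \eqref{eq:descent} and $\Delta_0\le LR^2/2$. Suppose $T_1>2/L$. Put $\tilde\eta_k=\eta_k$ for $k<K$ and $\tilde\eta_K=\eta_K+1/L$. For $1\le s<K$, sum \eqref{eq:one} with $\bz=\by(s)$ over $k>s$, and add $1/L$ times the sum of \eqref{eq:descent} over $k>s$. The result is
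\[
\sum_{k>s}\tilde\eta_k(\Delta_k-\Delta_s)\le2\sum_{k>s}r_k .
\]
The suffix averages $A_s=T_s^{-1}\sum_{k\ge s}\tilde\eta_k\Delta_k$ therefore satisfy
\[
A_{s+1}-A_s=\Big(\frac1{T_{s+1}}-\frac1{T_s}\Big)\sum_{k>s}\tilde\eta_k(\Delta_k-\Delta_s)\le2\Big(\frac1{T_{s+1}}-\frac1{T_s}\Big)\sum_{k>s}r_k .
\]
Hence $\Delta_K=A_K\le A_1+2\sum_kr_k(1/T_k-1/T_1)$. By \eqref{eq:avg}, $A_1\le(R^2/2+\sum_kr_k)/T_1+\Delta_K/2$. Rearranging proves \eqref{eq:last}.

\medskip
\noindent\textit{Step 3: disagreement.}
Because the workers start at a common point, $\bW(k)(\bI-\bJ)=-\bY(k)-\bZ(k)$, where
\[
\bY(k)=\sum_{s\le k}\eta_s\bH(s)\bQ_{s:k},\qquad\bZ(k)=\sum_{s\le k}\eta_s\bXi(s)\bQ_{s:k}.
\]
Theorem~\ref{thm:mix}(a) and Cauchy--Schwarz give
\begin{equation}\label{eq:Y}
\tfrac1N\E\|\bY(k)\|_F^2\le C\tau\sum_{s\le k}\rho_{k-s}\eta_s^2h_s .
\end{equation}
For the noise, we show that there are numbers $\kappa_{s,k}\ge0$ with
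\begin{equation}\label{eq:Z}
\tfrac1N\E\|\bZ(k)\|_F^2\le\sigma^2\sum_{s\le k}\eta_s^2\kappa_{s,k},\qquad\sum_{k\ge s}\Big(1+\frac{k-s+1}\tau\Big)\kappa_{s,k}\le C\nu .
\end{equation}
For an oblivious schedule, condition on $\cF_0$. The noise columns are uncorrelated across workers and times, so
\begin{equation}\label{eq:obl}
\E\|\bZ(k)\be_j\|^2\le\sigma^2\sum_{s\le k}\eta_s^2\,\E\|\bQ_{s:k}\be_j\|^2 .
\end{equation}
Then \eqref{eq:Z} holds with $\kappa_{s,k}=\frac1N\E\|\bQ_{s:k}\|_F^2$, by \eqref{eq:q} applied to the rows of $\bQ_{s:k}$.

For an adaptive schedule, let $I$ be an interval of iterations ending at $t$, and put $\bZ_I=\sum_{s\in I}\eta_s\bXi(s)\bP(s)\cdots\bP(t)$. Then $\bZ_I=(\bZ_{I\setminus\{t\}}+\eta_t\bXi(t))\bP(t)$. Here $\|\bP(t)\|\le1$ always, and $\bZ_{I\setminus\{t\}}$ is $\cF_{t-1}$-measurable. We drop $\bP(t)$ before taking expectations, and obtain by induction
\begin{equation}\label{eq:group}
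\E\|\bZ_I\|_F^2\le N\sigma^2\sum_{s\in I}\eta_s^2 .
\end{equation}
The interval $I$ contributes $\bZ_I\bQ_{t+1:k}$ to $\bZ(k)$. Use the intervals $I_g=\{s\ge1:g\tau\le k-s<(g+1)\tau\}$ for $g\ge0$. Theorem~\ref{thm:mix}(a) and Cauchy--Schwarz give $\|\bZ(k)\|_F^2\le C\sum_ge^{-g/256}\|\bZ_{I_g}\|_F^2$. So \eqref{eq:Z} holds with $\kappa_{s,k}=C\rho_{k-s}$.

Now let the weights $\pi_k$ be either $\pi_k\equiv1$ or $\pi_k=1/T_k$. For $s\le k$ we have $T_s\le T_k+(k-s)\eta\le T_k(1+(k-s)/\tau)$. In both cases, therefore, $\pi_k\eta_k\le\pi_s\eta_s(1+(k-s)/\tau)$. Using \eqref{eq:Y} and \eqref{eq:Z} and exchanging sums,
\[
\sum_k\pi_k\eta_kX_{k-1}\le C\sum_k\pi_k\eta_k^3(\tau^2h_k+\nu\sigma^2).
\]
Insert \eqref{eq:h}. For small $c_0$, the terms with $X_{k-1}$ on the right are at most half of the left side. Absorbing them and using \eqref{eq:nu} gives
\begin{equation}\label{eq:r}
\sum_k\pi_kr_k\le C\sum_k\pi_k\Big(\frac{\eta_k}\eta\Big)^2\big(\eta E_0+\theta\eta_k\Delta_{k-1}\big).
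\end{equation}

\noindent\textit{Step 4: linear decay.}
Let $\eta_k=\eta u/K$ with $u=K-k+1$. Then $T_k=1/L+\eta u(u+1)/(2K)\ge(u/K)^2T_1$. Thus $\pi_k(\eta_k/\eta)^2\le\pi_1$ for both choices of weights. With $U=\sum_k\eta_k\Delta_{k-1}$, inequality \eqref{eq:r} becomes
\[
\sum_k\pi_kr_k\le C\pi_1(K\eta E_0+\theta U).
\]
By monotonicity of $\eta_k$ and \eqref{eq:avg}, $U\le\eta\Delta_0+\sum_k\eta_k\Delta_k\le R^2+\sum_kr_k$. Taking $\pi_k\equiv1$ and $c_0$ small, we obtain
\begin{equation}\label{eq:M}
U+\sum_kr_k\le CM,\qquad M\triangleq R^2+K\eta E_0 .
\end{equation}
Taking $\pi_k=1/T_k$ and using \eqref{eq:last} gives $\Delta_K\le CM/T_1\le CM/(\eta K)$. This is \eqref{eq:upper} for $\by(K)$.

\medskip
\noindent\textit{Step 5: individual workers.}
Smoothness gives $F(\bw)-F^*\le2(F(\by)-F^*)+L\|\bw-\by\|^2$. It remains to bound the $j$-th columns of $\bY(K)$ and $\bZ(K)$. By \eqref{eq:q}, $\sum_s\eta_s\|\bQ_{s:K}\be_j\|^2\le C\eta NB\tau/K$ for every realization. By \eqref{eq:h} and \eqref{eq:M}, $\sum_s\eta_sh_s\le C(LM+K\eta\zeta^2)$. Cauchy--Schwarz then yields
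\[
L\,\E\|\bY(K)\be_j\|^2\le\frac{CL\eta\tau^2}K\sum_s\eta_sh_s\le C\Big(\frac{\theta M}{\eta K}+E_0\Big).
\]
For an oblivious schedule, \eqref{eq:obl} and \eqref{eq:q} give $\E\|\bZ(K)\be_j\|^2\le CNB\eta^2\sigma^2$. For an adaptive one, use the intervals $\{s\ge1:2^i\le K-s+1<2^{i+1}\}$ with $2^i\le K$. The $i$-th interval has at most $2^i$ elements, its learning rates are at most $2^{i+1}\eta/K$, and it is followed by $2^i-1$ matrices. Minkowski's inequality, \eqref{eq:group} and \eqref{eq:q} give
\[
\big(\E\|\bZ(K)\be_j\|^2\big)^{1/2}\le\sum_{i:\,2^i\le K}\sigma\sqrt{N2^i}\;\frac{2^{i+1}\eta}K\sqrt{\frac{CNB}{2^i}}\le C\eta\sigma\sqrt\tau .
\]
In both cases $L\,\E\|\bZ(K)\be_j\|^2\le CL\eta^2\nu\sigma^2\le CE_0$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first inequality is convexity of $F$. For the second, it suffices to give one instance for each term of \eqref{eq:rate}, with error at least $c$ times the minimum of that term and $LR^2$. In the adaptive case we treat $\zeta$ and $\sigma/\sqrt\tau$ separately.

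\medskip
\noindent\textit{Step 1: the statistical term.}
Let $S=\sum_k\eta_k$ and $T=S+1/L$. Take $F_j(w)=w^2/(4T)$, $w_0=R$, Gaussian noise of variance $\sigma^2$, and any oblivious schedule. Since $\prod_k(1-\eta_k/(2T))\ge1/2$ and $\sum_k\eta_k^2\ge S^2/K$,
\[
\E[F(\by(K))]-F^*\ge\frac1{16T}\Big(R^2+\frac{\sigma^2S^2}{NK}\Big).
\]
This is at least $LR^2/32$ if $S\le1/L$, and at least $\sigma R/(16\sqrt{NK})$ otherwise.

\medskip
\noindent\textit{Step 2: a rotating quadratic.}
Put $b_k=\min\{\eta_k,1/(L\tau)\}$ for $k\le K$ and $b_k=0$ for $k>K$. Let
\[
A=\sum_kb_k,\qquad\epsilon^2=\frac1{50(1+LA)},\qquad a=\frac L2,\qquad\omega=e^{2\pi\mathrm i/N}.
\]
On $\mathbb C\times\R\cong\R^3$, with $\zeta_0\in\{0,\zeta\}$, define
\[
F_j(u,v)=\frac a2|u-\epsilon v\omega^j|^2-\zeta_0\operatorname{Re}(\omega^{-j}u).
\]
These functions are convex and $L$-smooth. Their average is $F=\frac a2(|u|^2+\epsilon^2v^2)$, so $\bw^*=0$, $F^*=0$ and $\|\nabla F_j(\bw^*)\|=\zeta_0$. We start from $(0,v_0)$ with $v_0\in\{0,R\}$. No link is active unless $B\mid k$. We use two settings.
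\begin{itemize}
\item[(O)] Gradients are exact, and the ring is active when $B\mid k$.
\item[(A)] $\zeta_0=0$. The noise of worker $j$ is $(\mathrm i\omega^j,0)$ times a fresh $\mathcal N(0,\sigma^2)$ variable, with $\sigma>0$. Rule \eqref{eq:rule} is used when $B\mid k$, with the signs defined below.
\end{itemize}
We claim that $\E\bw_j(k)=(\alpha_k\omega^j,\beta_k/\epsilon)$, where $\alpha_0=0$, $\beta_0=\epsilon v_0$, and
\begin{equation}\label{eq:sys}
\begin{aligned}
\alpha_k&=\lambda_k\big[(1-a\eta_k)\alpha_{k-1}+a\eta_k\beta_{k-1}\big]+f_k,\\
\beta_k&=(1-a\epsilon^2\eta_k)\beta_{k-1}+a\epsilon^2\eta_k\alpha_{k-1}.
\end{aligned}
\end{equation}
Here $\lambda_k=1$ if $B\nmid k$, and $1-24/N^2\le\lambda_k\le1$ if $B\mid k$. The inputs $f_k$ are non-negative, and
\begin{equation}\label{eq:f}
f_k\ge\tfrac12\zeta_0b_k\ \text{ in (O)},\qquad f_{mB}\ge\frac{c\sigma\sqrt B}N\,b_{mB}\ \text{ in (A)}.
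\end{equation}
In (O), this follows by computing the gradient. The ring has eigenvalue $\frac13(1+2\cos\frac{2\pi}N)$ on the vector $(\omega^j)_j$, and $f_k=\lambda_k\eta_k\zeta_0$.

Consider (A). The vector $(\mathrm i\omega^j,0)$ is an eigenvector of $\nabla^2F_j$ with eigenvalue $a$. Just before the exchange at time $mB$, the state of worker $j$ is therefore the noiseless evolution of $\bw_j((m-1)B)$, plus $Z_j(\mathrm i\omega^j,0)$. The $Z_j$ are i.i.d.\ centered Gaussians, independent of $\cF_{(m-1)B}$. Their variance is $\sigma^2V$, where $V$ is obtained from $0$ by applying $V\mapsto(1-a\eta_k)^2V+\eta_k^2$ for each $k$ in the block.

Write $b=b_{mB}$. In this block $\eta_k\ge b$, and $aBb\le1/2$. If $V\ge lb^2/2$ after $l<B$ steps, the next value is at least $lb^2/2+\eta_k(\eta_k-alb^2)\ge(l+1)b^2/2$. Thus $\E|Z_j|\ge c\sigma\sqrt B\,b$.

Set $s_j=\operatorname{sign}Z_j$, using independent fair signs if $V=0$. The matrix $\bP=\bP(mB)$ is then independent of $\cF_{(m-1)B}$. The chords form a matching, so each active chord has weight $1/4$. The matrix $\E\bP$ is symmetric and circulant, with entries at most $1/3$ at distance one and equal to $1/16$ at distance two. Its eigenvalue $\lambda_{mB}$ on $(\omega^j)_j$ satisfies
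\[
0\le1-\lambda_{mB}\le\tfrac23\big(1-\cos\tfrac{2\pi}N\big)+\tfrac18\big(1-\cos\tfrac{4\pi}N\big)\le24/N^2 .
\]
Next, $\E[s_jP_{j,j\pm2}]=\pm1/16$. Worker $j$ lies on a chord with probability $1/2$ given either value of $s_j$, so its degree is independent of $s_j$. The degrees of $j\pm1$ depend only on signs other than $s_{j-2},s_j,s_{j+2}$. Hence $\E[s_jP_{j,j\pm1}]=0$. As rows sum to one, $\E[s_jP_{j,j}]=0$ as well. Since $|Z_j|$ is independent of all the signs, the expected noise received by worker $l$ is
\[
\sum_j\E[Z_jP_{j,l}]\,\mathrm i\omega^j=\frac{\E|Z_1|}{16}\,\mathrm i(\omega^{l-2}-\omega^{l+2})=\frac{\E|Z_1|}8\sin\Big(\frac{4\pi}N\Big)\,\omega^l .
\]
For $N\ge8$ we have $\sin(4\pi/N)\ge8/N$. This proves \eqref{eq:sys} and \eqref{eq:f} in (A), with $f_k=0$ for $B\nmid k$.

In both settings, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[F(\by(K))]-F^*\ge L\beta_K^2/4 .
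\end{equation}

\noindent\textit{Step 3: solving the recursion.}
All coefficients in \eqref{eq:sys} are non-negative. We examine two solutions with zero input.

Start first from $(\alpha_s,\beta_s)=(0,1)$ at any time $s\le K$. Both variables stay in $[0,1]$. Let $t$ be the last time in $(s,K]$ with $\eta_t>1/(L\tau)$, or $t=s$ if there is none. Step $k$ lowers $\beta+\epsilon^2\alpha$ by at most $\epsilon^2(1-\lambda_k)$. If $t>s$, then $b_k=1/(L\tau)$ for all $k\le t$, so $\sum_{k\le t}(1-\lambda_k)\le24t/\tau\le24LA$. In either case $\beta_t\ge1-\epsilon^2(1+24LA)$. Each later step lowers $\beta$ by at most $a\epsilon^2\eta_k=a\epsilon^2b_k$. Therefore
\begin{equation}\label{eq:keep}
\beta_K\ge1-25\epsilon^2(1+LA)=1/2 .
\end{equation}

Start next from $(\alpha_s,\beta_s)=(1,0)$ with $s+\tau\le K$, and put $\alpha_k^0=\prod_{l=s+1}^k\lambda_l(1-a\eta_l)$. The pair $(\alpha_k-\alpha_k^0,\beta_k)$ starts at zero. It follows the same recursion, with $a\epsilon^2\eta_k\alpha^0_{k-1}$ added to its second coordinate at time $k$. Any product of at most $\tau$ consecutive $\lambda_l$ is at least $(1-24/N^2)^{N^2}\ge c$. By \eqref{eq:keep} and telescoping,
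\[
\beta_K\ge\frac{\epsilon^2}2\sum_{k=s+1}^{s+\tau}a\eta_k\alpha_{k-1}^0\ge c\epsilon^2\Big(1-\prod_{k=s+1}^{s+\tau}(1-a\eta_k)\Big)\ge c\epsilon^2\big(1-e^{-a\tau b_{s+\tau}}\big)\ge c\epsilon^2L\tau b_{s+\tau}.
\]
By linearity, the solution of \eqref{eq:sys} with inputs satisfies
\begin{equation}\label{eq:beta}
\beta_K\ge\frac{\beta_0}2+c\epsilon^2L\tau\sum_{s=1}^Kf_sb_{s+\tau}.
\end{equation}

\noindent\textit{Step 4: the network terms.}
Use (O) with $\zeta_0=0$ and $v_0=R$. By \eqref{eq:jensen} and \eqref{eq:beta}, the error is at least
\begin{equation}\label{eq:opt}
cLR^2/(1+LA).
\end{equation}
Since $LA\le K/\tau$, this is at least $c\min\{LR^2,\tau LR^2/K\}$. If $LA<4$, it is at least $cLR^2$ and the theorem is proved.

Assume $LA\ge4$. Then $\epsilon^2L\ge c/A$, and
\[
\Sigma\triangleq\sum_{k>2\tau}b_k^2\ge\frac{(A-2/L)^2}K\ge\frac{A^2}{4K}.
\]
Take $v_0=0$. In (O) with $\zeta_0=\zeta$, monotonicity of $b_k$ and \eqref{eq:f} give $\sum_sf_sb_{s+\tau}\ge\zeta\Sigma/2$. In (A) they give
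\[
\sum_sf_sb_{s+\tau}\ge\frac{c\sigma\sqrt B}N\sum_{m\ge1}b_{mB+\tau}^2\ge\frac{c\sigma}{N\sqrt B}\,\Sigma=\frac{c\sigma}{\sqrt\tau}\,\Sigma .
\]
Let $g=\zeta$ in (O) and $g=\sigma/\sqrt\tau$ in (A). By \eqref{eq:beta}, $\beta_K\ge c\tau gA/K$, so the error is at least $cL\tau^2g^2A^2/K^2$. The larger of this and \eqref{eq:opt} is at least
\[
c\Big(\frac{R^2}A\Big)^{2/3}\Big(\frac{L\tau^2g^2A^2}{K^2}\Big)^{1/3}=c\Big(\frac{\tau\sqrt LR^2g}K\Big)^{2/3}.
\]
This is the remaining term of \eqref{eq:rate}. \qed

\subsection{Proof of Corollaries}

\noindent\textbf{Proof of Corollary~\ref{cor:rate}.}
The choice $\eta=0$ gives error at most $LR^2/2$. For the other bound, apply Theorem~\ref{thm:upper} with
\[
\eta=\min\Big\{\frac{c_0}{L\tau},\ \frac R\sigma\sqrt{\frac NK},\ \Big(\frac{R^2}{L\tau^2\bar\zeta^2K}\Big)^{1/3}\Big\},
\]
omitting any entry with a zero denominator. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:const}.}
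Let $t_n=1/L+\eta n$, so that $\sum_{n=0}^K\eta/t_n\le\Lambda$. Apply \eqref{eq:last} and \eqref{eq:r} with any horizon $n\le K$. For a universal $C_1$,
\[
\Delta_n\le\frac{R^2}{t_n}+C_1\Lambda E_0+C_1\theta\sum_{k=0}^{n-1}\frac{\eta\Delta_k}{t_{n-k}}.
\]
Since $t_k+t_{n-k}\ge t_n$, we have $\sum_{k<n}\eta/(t_kt_{n-k})\le2\Lambda/t_n$. Choose $c_0$ so small that $4C_1\theta\Lambda\le1$. Induction from $\Delta_0\le LR^2/2$ then gives $\Delta_n\le2R^2/t_n+2C_1\Lambda E_0$ for all $n\le K$. \qed

\subsection{Auxiliary Lemmas}\label{app:aux}

Here a \emph{block} is any sequence of $B$ graphs on $[N]$ with connected union. Given a block with Metropolis matrices $\bP(1),\dots,\bP(B)$ and a vector $\bx^0\in\R^N$, let $\bx^t=\bP(t)\bx^{t-1}$. The \emph{length} of a link $\{i,j\}$ in the $t$-th graph is $|x_i^{t-1}-x_j^{t-1}|$.

\begin{lem}\label{lem:cross}
Suppose all links in the block have length at most $\delta$. Let $I\subseteq[\min_ix_i^0,\max_ix_i^0]$ be an interval, and let $n$ be the number of indices $i$ with $\operatorname{dist}(x_i^0,I)\le8\delta$. Then
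\[
|I|^2\le512\,n\,\big(\|\bx^0\|^2-\|\bx^B\|^2\big).
\]
\end{lem}

\begin{proof}
Let $D=\|\bx^0\|^2-\|\bx^B\|^2$ and $V_{t,i}=\sum_jP_{i,j}(t)(x_j^{t-1}-x_i^t)^2$. Double stochasticity gives $\sum_{t,i}V_{t,i}=D$. For a link $\{i,j\}$ at time $t$ we have $P_{i,i}(t)\ge1/(1+p_i(t))\ge P_{i,j}(t)$. If the link has length $\ell$, the terms $i$ and $j$ of $V_{t,i}$ give
\begin{equation}\label{eq:V}
V_{t,i}\ge P_{i,j}(t)\,\ell^2/2 .
\end{equation}

\textit{Crowded levels.}
Let $\mathcal U$ be the set of the $n$ indices in the statement, and fix $\mu>0$. Let $O$ be the union of all open intervals $J$ with $|J|<2\mu\,\#\{i\in\mathcal U:x_i^0\in J\}$. We use the covering argument of the Hardy--Littlewood maximal inequality. A compact subset of $O$ is covered by finitely many such intervals, and a minimal subcover contains no point more than twice. Hence $O$ has measure at most $4\mu n$.

Fix $z\in I\setminus O$. Every index $i$ with $|x_i^0-z|<8\delta$ belongs to $\mathcal U$, so
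\begin{equation}\label{eq:sparse}
\#\{i:|x_i^0-z|<s\}\le s/\mu\qquad\text{for }0<s\le8\delta .
\end{equation}
Every $x_i^0\in I$ lies in $O$. Thus no $x_i^0$ equals $z$, and there are initial values on both sides of $z$.

\textit{Sparsity persists until the first crossing.}
By connectivity, there is a first time $t$ at which a link joins $\{i:x_i^0<z\}$ to $\{i:x_i^0>z\}$. Write $\bx=\bx^{t-1}$. Before time $t$, the matrices act doubly stochastically on each of these two sets, so every value stays on its side of $z$. The function $x\mapsto(h-|x-z|)_+$ is convex on each side. For $0<h\le8\delta$, Jensen's inequality and \eqref{eq:sparse} give
\begin{equation}\label{eq:tent}
\sum_i(h-|x_i-z|)_+\le\sum_i(h-|x_i^0-z|)_+=\int_0^h\#\{i:|x_i^0-z|<s\}\,ds\le\frac{h^2}{2\mu}.
\end{equation}

\textit{An extremal link.}
Call an ordered link $(i,j)$ at time $t$ \emph{eligible} if $|x_i-z|\le|x_i-x_j|$. A crossing link is eligible. Choose a longest eligible link $(i,j)$, and let $\ell\in(0,\delta]$ be its length. Both $x_i$ and $x_j$ are within $2\ell$ of $z$. A link at $i$ or $j$ of length greater than $2\ell$ would be eligible, contradicting the choice. So the values of $i$, $j$ and all their neighbors are within $4\ell$ of $z$. Taking $h=8\ell$ in \eqref{eq:tent} gives
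\[
4\ell\,\big(1+\max\{p_i(t),p_j(t)\}\big)\le32\ell^2/\mu,\qquad\text{that is,}\qquad P_{i,j}(t)\ge\frac\mu{8\ell}.
\]
By \eqref{eq:V}, $V_{t,i}\ge\mu\ell/16\ge\mu|x_i^{t-1}-z|/16$.

We have shown that $I\setminus O$ is covered by the closed intervals with centers $x_i^{t-1}$ and radii $16V_{t,i}/\mu$. Their total length is $32D/\mu$. Thus $|I|\le4\mu n+32D/\mu$ for every $\mu>0$, and minimizing over $\mu$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:green}
Let $\bz_0\in\R^N$ be a probability vector, and let $\bz_m$ be its image after the first $m$ of an arbitrary sequence of blocks. Then $\sum_{m\ge0}\|\bz_m-\one/N\|^2\le CN$.
\end{lem}

\begin{proof}
Let $M_m$ be the largest entry of $\bz_m$. It is non-increasing in $m$, and $\|\bz_m-\one/N\|^2\le\|\bz_m\|^2\le M_m$. By \eqref{eq:block}, which uses only Lemma~\ref{lem:cross}, the terms with $M_m\le2/N$ sum to at most $(2/N)\cdot128N^2$. For the other terms, consider the potential
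\[
\Psi(\bx)=\|\bx\|^{-2}+\sqrt N\sum_i\sqrt{x_i}.
\]
On probability vectors $0\le\Psi\le2N$, and neither summand decreases under a doubly stochastic matrix. It suffices to show that a block starting with $M=M_m>2/N$ raises $\Psi$ by at least $cM$.

\textit{Case 1: every link in the block has length at most $M/32$.}
The smallest entry of $\bz_m$ is at most $1/N<M/2$, so Lemma~\ref{lem:cross} applies with $I=[M/2,M]$ and $\delta=M/32$. Only entries of size at least $M/4$ are counted, so $n\le4/M$. Hence $\|\bz_m\|^2-\|\bz_{m+1}\|^2\ge M^3/8192$. As $\|\bz_m\|^2\le M$, the first summand of $\Psi$ rises by at least $M/8192$.

\textit{Case 2: some step has a link longer than $M/32$.}
Let $\bx$ be the vector before that step, $\bP$ the matrix, $\bx'=\bP\bx$, and $n_l$ one plus the degree of $l$. The step raises $\sum_l\sqrt{x_l}$ by $\sum_l\gamma_l$, where $\gamma_l=\sqrt{x'_l}-\sum_iP_{l,i}\sqrt{x_i}\ge0$. We show that $\sum_l\gamma_l\ge cM/\sqrt N$.

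Let $\{l,j\}$ be a link with $x_l\ne x_j$, and put $r=\sqrt{x'_l}>0$. Then
\begin{equation}\label{eq:gain}
\gamma_l=\sum_iP_{l,i}\frac{(\sqrt{x_i}-r)^2}{2r}\ge P_{l,j}\,\frac{(\sqrt{x_j}-r)^2+(\sqrt{x_l}-r)^2}{2r}.
\end{equation}
Call $l$ \emph{heavy} if $x_l>8/n_l$. If $l$ is not heavy, then $x'_l\le x_l+1/n_l\le9/n_l$. If also $n_l\ge n_j$, then $P_{l,j}=1/n_l$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:light}
\gamma_l\ge\frac{(\sqrt{x_j}-\sqrt{x_l})^2}{12\sqrt N}.
\end{equation}

Suppose no worker is heavy. Apply \eqref{eq:light} to the long link, with $l$ an endpoint of larger degree. All entries are at most $M$, so $(\sqrt{x_j}-\sqrt{x_l})^2\ge(M/32)^2/(4M)$. This gives the required bound.

Otherwise, choose a heavy worker $j$ with the largest $n_j$. Fewer than $n_j/2$ entries of $\bx$ exceed $2/n_j$. So at least $n_j/2$ neighbors $l$ of $j$ satisfy $x_l\le2/n_j<x_j/4$, and for these $(\sqrt{x_j}-\sqrt{x_l})^2\ge x_j/4$. Fix such an $l$.
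\begin{itemize}
\item If $n_l>n_j$, then $l$ is not heavy, and \eqref{eq:light} gives $\gamma_l\ge1/(6n_j\sqrt N)$.
\item If $n_l\le n_j$, then $P_{l,j}=1/n_j$. The last fraction in \eqref{eq:gain} is at least $\sqrt{x_j}/32$ when $r\le2\sqrt{x_j}$, and at least $r/8\ge\sqrt{x_j}/4$ otherwise. Since $x_j>8/N$, we get $\gamma_l\ge1/(32n_j\sqrt N)$.
\end{itemize}
Summing over these neighbors gives $\sum_l\gamma_l\ge1/(64\sqrt N)\ge M/(64\sqrt N)$, which completes the proof.
\end{proof}

\end{document}
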